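# Rank-based imitation without a dominant action

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuum of individuals faces a multi-armed bandit, and every action is initially played by some of them. Each individual observes a random sample of others and decides whom to copy using only the ranks of the observed payoffs. The sample size is bounded or has an exponential moment. Let $\psi(z)$ be the expected number of followers of an individual whose payoff is at quantile $z$. For first-order monotone rules of this kind, we prove that three properties are equivalent: (i) some fixed level of inertia makes play converge in every environment; (ii) some fixed level of inertia eliminates, in every environment, all actions that are stochastically dominated by a mixture of actions; (iii) $(\psi')^2\le C\psi''$ for some constant $C>0$. When play converges, the surviving actions maximize a common expected utility, which depends on the environment. When (iii) fails, as it does for Imitate if Better, a dominated action can be played by almost everybody infinitely often. We also find, for every such rule, the exact level of inertia at which all equilibria become linearly stable.

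**Keywords:** Imitation, Social learning, Stochastic dominance, Ordinal rules, Convergence

**JEL Classification:** C73, D81, D83

## 1 Introduction

It is often easier to see that a neighbor did better than to see by how much. Someone who knows only how the observed outcomes are ranked cannot average them. In this paper we determine when a population of such individuals nevertheless settles on actions that an informed expected utility maximizer could have chosen. Giving more followers to better performers is not enough. The number of followers must also rise at an increasing rate with rank, and this is impossible if each individual observes only one other.

Our point of departure is the work of Oyarzun and Ruf [13]. In the bandit model of Schlag [15], they call a rule *first-order monotone* (FOM) if it raises the share of the actions that first-order stochastically dominate all others. They characterize these rules and show that a large population using one of them learns a dominant action. They also note that payoffs may be read as labels for ordered outcomes. Under this reading the natural rules are those that depend on ranks alone, such as Imitate if Better (IIB).

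Many decision problems, however, have no dominant action. A choice between a safe action and a risky one is usually of this kind. Rationality still has content in these problems: nobody with a strictly increasing utility function chooses an action that is stochastically dominated by a lottery over the available actions. We ask which rules eliminate all such actions, and which rules make play converge at all.

We study *rank-based* rules. An individual ranks her own payoff and those in her sample, and the ranks alone determine whom she copies. The aggregate effect of a rule is described by its *selection function* $\psi$, the expected number of followers of an individual as a function of the quantile of her payoff. The rule is FOM exactly when $\psi$ is strictly increasing. We allow for inertia, which means that an individual applies the rule with probability $\eta$ and otherwise repeats her action. Individuals do not know the environment, so one value of $\eta$ must serve for all environments, whatever the number of actions.

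Section 2 presents the framework, in which the population is a continuum, sample sizes have an exponential moment, and all actions are played initially. Section 3 contains the main result. A FOM rank-based rule converges in every environment for some fixed $\eta$ if and only if it eliminates dominated actions in every environment for some fixed $\eta$, and both hold if and only if
$$(\psi')^2\le C\psi''\quad\text{for some } C>0 .$$

The two sides of this condition behave very differently. If it holds, enough inertia makes the selection function log-convex. The payoff distribution of the population then converges to a limit that does not depend on the initial state. Moreover, in each environment there is a non-decreasing utility function that all surviving actions maximize. If play starts from equal shares, the loss in that utility, summed over the infinite horizon, is at most the logarithm of the number of actions. If the condition fails, then for every $\eta$ there is an environment with four actions in which the share of a dominated action comes arbitrarily close to one. Section 3 also gives the exact value of $\eta$ above which an equilibrium can be linearly unstable. The construction behind the negative results is in Appendix A.

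Section 4 applies the results. Imitating the best of oneself and $m\ge2$ others fails to converge in some environment whenever $\eta>1-1/m$, and in particular without inertia. It converges in every environment when $\eta$ is below an explicit bound, which exceeds $2/5$ for $m=2$ and tends to one as $m$ grows. Section 5 treats large finite populations with experimentation. Section 6 discusses an extension and the questions left open.

Schlag [15], [16] studies rules that use the cardinal values of payoffs and lead to the highest mean. Ordinal imitation with one observation is known to cycle. Its dynamics are the replicator dynamics of a zero-sum game (Akin and Losert [1]), and Loginov [12] analyzes it in strategic settings. Urbano Arellano and Wang [18] show, in a model with one observation and several decision contexts, that only rules of the proportional form guarantee convergence in all environments. Our positive results extend to their environments, so two observations allow an ordinal rule to converge in all of them.

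The stabilizing effect of an extra observation has been seen before. The closest result is that of Laslier and Laslier [11]. They reinforce alternatives of a tournament in an urn, so that steps vanish over time, and prove that successive duels among three alternatives lead to convergence while a single duel need not. Related effects appear in Hofbauer and Schlag [9] and Grilli et al. [7]. These papers analyze particular processes. We classify all FOM rank-based rules, and our step size is constant and independent of the environment. The survival in discrete time of strategies dominated by mixtures was discovered by Dekel and Scotchmer [6], and our necessity proof uses their mechanism. Cabrales and Sobel [3] show that it disappears in a given game when steps are small enough. Our result identifies the rules for which one step size is small enough for every bandit.

Some of our tools are also borrowed. Selection by rank is a standard device in evolutionary computation (Blickle and Thiele [2]). Our equilibria are those of a rank-order contest, and Cai and Zheng [4] study a winner-take-all game of this type. Relative entropy is the usual Lyapunov function for the continuous-time replicator dynamics of stable games (Hofbauer and Sandholm [8]). Hopkins and Seymour [10] study stability through the definiteness of payoffs that depend on rank. The weighted form of Jensen's inequality in Proposition 1 is familiar from the analysis of the EM algorithm (Csiszár and Tusnády [5]).

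## 2 Framework

An *environment* consists of a finite set of actions $A$ and a payoff distribution function $F_a$ on $[0,1]$ for each $a\in A$. Payoffs are independent across individuals and periods. The population is a continuum, and its *state* $p\in\Delta(A)$ lists the shares of the actions. The payoff distribution of the population is $F_p:=\sum_a p_aF_a$. We write $G$ sfosd $F$ if $G\le F$ and $G\neq F$.

In each period an individual observes $m$ others with probability $\lambda_m$, $m=0,1,\dots$ They are drawn independently from the population. We assume that $\sum_m\lambda_mc^m<\infty$ for some $c>1$, which covers fixed and Poisson sample sizes. The individual ranks the $m+1$ payoffs, including her own, from $0$ (lowest) to $m$ (highest), and breaks ties uniformly at random. If her own rank is $i$, then with probability $L(m,i)_j$ she next plays the action of the individual with rank $j$. We call $L$, together with $(\lambda_m)$, a *rank-based rule*, or simply a rule.

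The individual with rank $j$ in a group of $m+1$ who all observe each other has $w_{m,j}:=\sum_iL(m,i)_j$ followers on average, counting herself if she does not switch. The *selection function* is
$$\psi(z):=\sum_m\lambda_m\sum_{j=0}^m w_{m,j}\binom mj z^j(1-z)^{m-j}.$$
It is non-negative on $[0,1]$ and has integral one. The inner sum has modulus at most $(m+1)(|z|+|1-z|)^m$, so $\psi$ is analytic on a complex neighborhood of $[0,1]$.

Ties can be removed by a change of scale. Let $\bar F$ be the average of the $F_a$. Replace each payoff $X$ by
$$Z:=\bar F(X-)+V\,[\bar F(X)-\bar F(X-)],$$
where $V$ is an independent uniform variable. If $X$ has distribution $\bar F$, then $Z$ is uniform and $X=\bar F^{-1}(Z)$ almost surely (Rüschendorf [14]). Hence, under each action, $Z$ has a density bounded by $|A|$. Ranking the $Z$'s amounts to ranking the $X$'s with random tie-breaking. Equality and stochastic dominance between mixtures of actions are the same on both scales. *In all proofs we therefore assume that each $F_a$ has a bounded density $f_a$.*

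An individual's own rank is uniform and independent of the ranked list of actions and payoffs in her sample. She thus copies rank $j$ with probability $w_{m,j}/(m+1)$. Rank $j$ is held by a player of $a$ with probability $(m+1)p_a\int\binom mjF_p^j(1-F_p)^{m-j}dF_a$. The next state is therefore $T(p)$, where
$$T(p)_a=p_a\,s_a(p),\qquad s_a(p):=\int\psi(F_p)\,dF_a . \tag{1}$$
Note that $\sum_ap_as_a(p)=1$. On the original scale, $s_a(p)=\int u_p\,dF_a$, where
$$u_p(x):=\int_0^1\psi\big(F_p(x-)+v[F_p(x)-F_p(x-)]\big)\,dv .$$
A *path* is a sequence $p^{t+1}=T(p^t)$ such that $p^0_a>0$ for all $a$.

For $\eta\in(0,1]$, the rule $L_\eta$ applies $L$ with probability $\eta$ and repeats the current action otherwise. It is a rank-based rule with selection function $\psi_\eta=1-\eta+\eta\psi$.

Two examples will recur. Under IIB, an individual observes one other and copies him if his rank is higher, so $\psi(z)=2z$. Under *Imitate the Best* with $m$ observations, she copies the individual with the highest rank, who may be herself, so $\psi(z)=(m+1)z^m$.

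## 3 Convergent rank-based rules

Let $A^*$ be the set of actions $a$ such that $F_a\le F_b$ for all $b\in A$. The first definition is that of [13], applied to our setting.

**Definition 1.** A rule is *FOM* if, in every environment and state, $T(p)(A^*)\ge p(A^*)$, with strict inequality when $p(A^*)\in(0,1)$.

The next two properties have content even when $A^*$ is empty. Call an action $a$ *dominated* if $F_r$ sfosd $F_a$ for some $r\in\Delta(A)$.

**Definition 2.** A rule is *convergent* if every path converges in every environment. It *eliminates dominated actions* if, in every environment, the share of every dominated action tends to zero along every path.

**Definition 3.** A state $q$ is an *equilibrium* if $s_a(q)\le1$ for all $a\in A$.

In an equilibrium $s_a(q)=1$ whenever $q_a>0$. Thus $q$ is a fixed point of $T$, and every action played maximizes the expected value of $u_q$. Equilibria exist, by Kakutani's theorem applied to $p\mapsto\arg\max_{r\in\Delta(A)}\sum_ar_as_a(p)$. They are the same for $L$ and $L_\eta$.

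**Lemma 1.** *A rule is FOM if and only if $\psi$ is strictly increasing. For such a rule, the limit of a convergent path is an equilibrium, and no dominated action is played in an equilibrium.*

*Proof.* Sufficiency:
Let $\psi$ be strictly increasing. We first show that
$$p_a>0\ \text{ and }\ F_r\text{ sfosd }F_a\quad\Longrightarrow\quad\sum_br_bs_b(p)>s_a(p). \tag{2}$$
Integrating by parts, the difference between the two sides is $\int(F_a-F_r)\psi'(F_p)\,dF_p$, and the integrand is non-negative. The Lipschitz function $F_a-F_r$ starts at zero and takes a positive value. Its derivative, and hence $f_a$, is therefore positive on a subset of $\{F_a>F_r\}$ of positive length. Thus $\{F_a>F_r\}$ has positive probability under $F_p$. Since $\psi'$ has finitely many zeros, $\psi'(F_p)>0$ almost surely under $F_p$. This proves (2).

The actions in $A^*$ share the largest value of $s_a(p)$. Their value is at least the average, which is one, and by (2) it exceeds one when $p(A^*)<1$. Hence the rule is FOM.

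Necessity:
Take two actions with equal shares, $F_b(x)=x$ and $F_a(x)=x-\varepsilon\chi(x)$. Here $\chi\ge0$ is a nonzero smooth function with compact support in $(0,1)$, and $\varepsilon>0$ is small. If the rule is FOM, then $0<s_a-s_b=\varepsilon\int\chi\,\psi'(F_p)\,dF_p$. So $\psi$ is not constant, and letting $\varepsilon\to0$ gives $\int\chi\psi'\ge0$ for every such $\chi$. A non-constant, non-decreasing analytic function is strictly increasing.

Equilibria:
Under a FOM rule $\psi>0$ on $(0,1]$, so shares remain positive along a path. If $p^t\to q$ and $s_a(q)>1$, then $p^t_a$ would grow without bound. Hence $q$ is an equilibrium. If a dominated action $a$ were played in an equilibrium $q$, then (2) would give $1\ge\sum_br_bs_b(q)>s_a(q)=1$. □

We can now state the main result.

**Theorem.** *For a FOM rank-based rule $L$, the following conditions are equivalent:*

*(i) $L_\eta$ is convergent for some $\eta\in(0,1]$.*

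*(ii) $L_\eta$ eliminates dominated actions for some $\eta\in(0,1]$.*

*(iii) There is $C>0$ such that $\psi'(z)^2\le C\psi''(z)$ for all $z\in[0,1]$.*

*If (iii) holds, then $L_\eta$ has both properties for every $\eta\le1/(1+C)$.*

The theorem follows from two propositions. Both use the relative entropy $K(q,p):=\sum_aq_a\log(q_a/p_a)$ and the function
$$\Lambda_q(p):=\sum_aq_a\log s_a(p).$$
By (1), along every path
$$K(q,p^{t+1})=K(q,p^t)-\Lambda_q(p^t). \tag{3}$$

**Proposition 1.** *Suppose that $\psi$ is positive, strictly increasing and log-convex on $[0,1]$. Then, in every environment:*

*(i) All equilibria $q$ have the same payoff distribution $F_q$, and hence the same non-decreasing utility function $u:=u_q$.*

*(ii) Every path converges to an equilibrium.*

*(iii) Along every path,*
$$\sum_{t=0}^\infty\Big(\max_{a\in A}\int u\,dF_a-\int u\,dF_{p^t}\Big)\le\log\frac1{\min_ap^0_a}.$$

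*Proof.* Let $q$ be an equilibrium, let $p$ be any state, and put $\ell:=\log\psi$.

Step 1: We prove that
$$\Lambda_q(p)\ \ge\ 1-\sum_ap_as_a(q)\ \ge\ 0. \tag{4}$$
If $q_a>0$, then $s_a(q)=1$, so $\psi(F_q)\,dF_a$ is a probability measure. Jensen's inequality for this measure gives
$$\log s_a(p)=\log\int\frac{\psi(F_p)}{\psi(F_q)}\,\psi(F_q)\,dF_a\ \ge\ \int[\ell(F_p)-\ell(F_q)]\,\psi(F_q)\,dF_a .$$
Multiply by $q_a$ and sum. Then use the tangent inequality $\ell(F_p)-\ell(F_q)\ge\ell'(F_q)(F_p-F_q)$ and integrate by parts:
$$\Lambda_q(p)\ \ge\ \int(F_p-F_q)\,\psi'(F_q)\,dF_q=\int\psi(F_q)\,d(F_q-F_p)=1-\sum_ap_as_a(q).$$
The last expression is non-negative because $q$ is an equilibrium.

Step 2: We prove that
$$\Lambda_q(p)=0\quad\Longrightarrow\quad F_p=F_q. \tag{5}$$
If $\Lambda_q(p)=0$, all inequalities in Step 1 are equalities. Equality in Jensen's inequality means that, outside a null set, $\ell(F_p)-\ell(F_q)$ takes finitely many values on $\{f_q>0\}$. The derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. Hence $\ell'(F_p)f_p=\ell'(F_q)f_q$ almost everywhere on $\{f_q>0\}$.

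Equality in the tangent inequality gives $\ell'(F_p)=\ell'(F_q)$ almost everywhere on the same set, and this common value is positive almost everywhere there. So $f_p=f_q$ almost everywhere on $\{f_q>0\}$. Both densities have integral one, and (5) follows.

Step 3: By (3) and (4), $\sum_t\Lambda_q(p^t)\le K(q,p^0)<\infty$. The function $\Lambda_q$ is continuous, so it vanishes at any limit point $\hat p$ of the path. By (5), $F_{\hat p}=F_q$. Since $q$ was an arbitrary equilibrium, this proves (i).

It also shows that $s(\hat p)=s(q)$, so $\hat p$ is an equilibrium. Then $K(\hat p,p^t)$ is non-increasing in $t$ and tends to zero along a subsequence. Therefore $p^t\to\hat p$, which is (ii).

Finally, the $t$-th term in (iii) equals $1-\sum_ap^t_as_a(q)$. By (4), the sum is at most $K(q,p^0)\le-\log\min_ap^0_a$. □

**Remark 1.** If $A^*$ is not empty, the equilibria are the states supported on $A^*$, and the minimum of $K(q,p)$ over equilibria $q$ is $-\log p(A^*)$. The decrease of relative entropy in Proposition 1 thus extends the defining property of FOM rules to all environments.

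The next result shows what happens on the other side of condition (iii).

**Proposition 2.** *Suppose that a FOM rule violates condition (iii) of the Theorem. For every $\delta>0$ there is an environment with $A=\{1,2,3,4\}$ in which action $4$ is dominated and the following holds. For all initial states outside a set of normalized Lebesgue measure less than $\delta$, the path does not converge and $\limsup_tp^t_4=1$.*

*Proof.* We construct three actions that beat each other cyclically and add a slightly worsened mixture of two of them.

Step 1: There is a nonzero smooth $\rho\ge0$ with compact support in $(0,1)$ such that
$$\Big(\int\psi'\rho\Big)^2>12\int\psi''\rho^2. \tag{6}$$
If $\psi''\le0$ on some interval, any such $\rho$ supported there will do. Otherwise $\psi''$ is positive except at finitely many points, and $R:=(\psi')^2/\psi''$ is unbounded because (iii) fails. Being a ratio of analytic functions, $R$ has a pole in $[0,1]$, so $\int R=\infty$. Choose a smooth $\chi$ with values in $[0,1]$, vanishing near $0$, $1$ and the zeros of $\psi''$, such that $\int\chi R>12$. Then $\rho:=\chi\psi'/\psi''$ satisfies (6), since $(\int\chi R)^2>12\int\chi^2R$.

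Apply Lemma 2 of Appendix A with $W=[0,1]$ and $n=3$. By (6), we can choose $\gamma$ so small that $I_1^2>12I_2$. For each large $k$ we obtain distributions $F_a(x)=x+G_a(x)$, $a=1,2,3$, whose average is uniform. Put
$$\tilde F:=\tfrac23F_1+\tfrac13F_2,\qquad F_4:=\tilde F+\varepsilon\tilde F(1-\tilde F).$$
For $\varepsilon\in(0,1)$, action $4$ is dominated. Steps 2 and 3 fix $k$ while $\varepsilon=0$, and Step 4 chooses $\varepsilon>0$.

Step 2: Let $\varepsilon=0$. For a state $p$, define
$$y=y(p):=\big(p_1+\tfrac23p_4-\tfrac13,\ \ p_2+\tfrac13p_4-\tfrac13,\ \ p_3-\tfrac13\big).$$
The coordinates of $y$ sum to zero, and $F_p(x)=x+D_y(x)$ with $D_y:=\sum_{b\le3}y_bG_b$. The states with $y=0$ form the segment $\Sigma$ from $(\frac13,\frac13,\frac13,0)$ to $(0,\frac16,\frac13,\frac12)$.

Let $d_a:=\int\psi'D_y\,dF_a$. By Lemma 2(i), $\int\psi\,dF_a=1$, $\int\psi'D_y\,dx=0$ and $D_y=O(|y|/k)$. Taylor's theorem gives, uniformly in $p$ and in $r\in\Sigma$,
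$$s_a(p)-1=d_a+O(|y|^2/k^2),$$
$$\sum_ar_a[s_a(p)-1]=\int[\psi(x+D_y)-\psi(x)]\,dx=\frac12\int\psi''D_y^2\,dx+O(|y|^3/k^3).$$
Expanding the logarithm, we obtain
$$\Lambda_r(p)=\frac12\int\psi''D_y^2\,dx-\frac12\sum_ar_ad_a^2+O(|y|^3/k^3).$$
Since $d_1+d_2+d_3=0$ and $r_2,r_3\ge\frac16$,
$$\sum_ar_ad_a^2\ \ge\ \tfrac16(d_2^2+d_3^2)\ \ge\ \tfrac1{18}(d_1^2+d_2^2+d_3^2).$$
By Lemma 2(ii) and (iii), the quadratic forms $k^2(d_1^2+d_2^2+d_3^2)$ and $k^2\int\psi''D_y^2\,dx$ converge to $I_1^2|y|^2/12$ and $I_2|y|^2/18$. Hence
$$\Lambda_r(p)\le-\frac{I_1^2-12I_2+o(1)}{432\,k^2}\,|y|^2 .$$
For every large $k$, therefore, all $s_a(p)$ exceed $1/2$ and there is $c_k>0$ such that
$$\Lambda_r(p)\le-c_k|y(p)|^2\quad\text{for all }r\in\Sigma\text{ and all states }p. \tag{7}$$

Step 3: Since $\int\psi(F_a)\,dF_a=1$, we have the identity
$$s_a(p)-1=\sum_{b\ne a}p_bM_{ab}(p),\qquad M_{ab}(p):=\int\!\!\int_0^1\psi'\big(F_a+\tau(F_p-F_a)\big)\,d\tau\,(F_b-F_a)\,dF_a .$$
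Let $\varepsilon=0$. By Lemma 2(ii), $kM_{ab}(p)$ converges, uniformly in $p$, to the entry $S_{ab}$ of a skew-symmetric matrix with
$$S_{21}=S_{32}=S_{13}=I_1/6,\qquad S_{41}=S_{43}=I_1/18,\qquad S_{24}=I_1/9 .$$
Say that $a$ *beats* $b$ if $S_{ab}>0$. Fix $k$ so large that (7) holds and $M_{ab}(p)$ has the sign of $S_{ab}$ for all $p$ and all $a\neq b$.

Let $v_b$ be the vertex at which everybody plays $b$. The signs show that $s_1(v_b)\ne s_2(v_b)$ for $b=1,2,3$. As $s_4=\frac23s_1+\frac13s_2$, the inequality between the arithmetic and geometric means yields
$$s_4(v_b)>s_1(v_b)^{2/3}s_2(v_b)^{1/3},\qquad b=1,2,3. \tag{8}$$

Step 4: For $\kappa>0$, let $P:=\{p:K(r,p)\ge\kappa\text{ for all }r\in\Sigma\}$. This set is compact and disjoint from $\Sigma$. By Pinsker's inequality, it contains every state whose $\ell^1$-distance from $\Sigma$ is at least $\sqrt{2\kappa}$. Choose $\kappa$ so that its complement has measure less than $\delta$.

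By (7), $\Lambda_r(p)$ is negative on the compact set $\Sigma\times P$ when $\varepsilon=0$. Fix $\varepsilon>0$ so small that it remains negative there, the $s_a$ remain positive, the $M_{ab}$ keep their signs, and (8) still holds. Then $T$ preserves supports. Also, if an action in the support of a state beats all the others in that support, its share increases to one under iteration of $T$.

Consider a path that starts in $P$. By (3), it stays in $P$, and $K(r,p^t)\to\infty$ for each $r\in\Sigma$. Taking for $r$ the two endpoints of $\Sigma$, we obtain $p_1^tp_2^tp_3^t\to0$ and $p_2^tp_3^tp_4^t\to0$. The set $\Omega$ of limit points of the path is therefore contained in
$$\Gamma:=\Delta\{1,3,4\}\cup\Delta\{1,2,4\}\cup\Delta\{2,3\}.$$
The set $\Omega$ is compact and $T(\Omega)=\Omega$. The relation "beats" is transitive on each of the three faces, so the orbit of every point of $\Gamma$ converges to a vertex.

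Step 5: Suppose that $v_4\notin\Omega$. Every weak limit of the empirical distributions of $p^0,\dots,p^t$ is a $T$-invariant probability measure on $\Omega$. By the last sentence of Step 4, it is concentrated on $\{v_1,v_2,v_3\}$. By (8), the time average of $\log s_4-\frac23\log s_1-\frac13\log s_2$ along the path then has a positive lower limit. Thus
$$\frac{p^t_4}{(p^t_1)^{2/3}(p^t_2)^{1/3}}\to\infty ,$$
so $p^t_1p^t_2\to0$ and $\Omega\subset\Delta\{1,3,4\}\cup\Delta\{2,4\}\cup\Delta\{2,3\}$.

A point of $\Delta\{1,3,4\}$ with $p_4>0$ is not in $\Omega$, because its orbit converges to $v_4$. A point of $\Omega\cap\Delta\{2,4\}$ with $0<p_4<1$ has a preimage in the same compact set with a larger share of action $4$. The maximum of $p_4$ on that set would then be one, which is excluded. Hence $\Omega\subset\Delta\{2,3\}\cup\Delta\{1,3\}$.

On these two edges the function $\xi(p):=p_1-p_2$ is injective, and $\xi(T(p))\ge\xi(p)$, with equality only at the vertices. If $\xi(p^t)$ did not converge, it would cross some level $\xi_0\notin\{-1,0,1\}$ downward infinitely often. Some $p\in\Omega$ would then satisfy $\xi(p)\ge\xi_0\ge\xi(T(p))$, which is impossible. So the path converges to a fixed point on these edges, that is, to a vertex. Every action is beaten by another, so no vertex is an equilibrium. This contradicts Lemma 1.

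We conclude that $v_4\in\Omega$. Since $v_4$ is not an equilibrium, the path does not converge. □

**Remark 2.** Delete action $4$ from this environment, and let $q$ be the state with equal shares. By (3) and (7), $K(q,p^t)\to\infty$ along every path with $p^0\ne q$. The only fixed points on the boundary are the vertices, and they are not equilibria. Hence no such path converges.

*Proof of the Theorem.* Suppose that (iii) holds and $\eta\le1/(1+C)$. Then $\psi_\eta\ge1-\eta\ge\eta C>0$, and
$$\psi_\eta\psi_\eta''\ \ge\ \eta^2C\psi''\ \ge\ (\psi_\eta')^2.$$
So $\psi_\eta$ is log-convex, and $L_\eta$ is convergent by Proposition 1. By Lemma 1, a convergent FOM rule eliminates dominated actions, so (i) implies (ii). If $\psi$ violates (iii), so does every $\psi_\eta$. Proposition 2, applied to $L_\eta$, then shows that (ii) fails. □

We now ask how much inertia is needed. When (iii) holds, $R=(\psi')^2/\psi''$ extends to a continuous function on $[0,1]$. Define
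$$\sigma(L):=\max\Big\{\int R\,d\mu:\ \mu\text{ is a probability measure on }[0,1]\text{ with }\int\psi\,d\mu=1\Big\},$$
and put $\sigma(L):=\infty$ when (iii) fails. Since $\sigma(L_\eta)=\eta\,\sigma(L)$, the next result says that $\eta=1/\sigma(L)$ is the exact threshold for linear stability.

**Proposition 3.** *Let $L$ be a FOM rank-based rule.*

*(i) If $\sigma(L)\le1$, then at every equilibrium of every environment all eigenvalues of the derivative of $T$ on $\Delta(A)$ have modulus at most one.*

*(ii) If $\sigma(L)>1$, then there is an environment in which an equilibrium has an eigenvalue of modulus greater than one and almost no path converges.*

*Proof.* Let $q$ be an equilibrium and let $J$ be the derivative of $T$ at $q$. Consider a vector $y$ whose coordinates sum to zero and vanish outside the support of $q$. Put
$$D_y:=\sum_ay_aF_a,\qquad d_a(y):=\int\psi'(F_q)D_y\,dF_a,\qquad\|y\|^2:=\sum_{q_a>0}|y_a|^2/q_a .$$
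Then $(Jy)_a=y_a+q_ad_a(y)$. For real $y$, we have $2\sum_ay_ad_a(y)=\int\psi'(F_q)\,d(D_y^2)$. Integration by parts gives
$$\|Jy\|^2-\|y\|^2=\sum_aq_a|d_a(y)|^2-\int\psi''(F_q)|D_y|^2\,dF_q . \tag{9}$$
The identity extends to complex $y$ by adding real and imaginary parts.

Proof of (i):
If $q_a>0$, the law of $F_q(X)$ under $F_a$ is one of the measures in the definition of $\sigma(L)$. By the Cauchy–Schwarz inequality,
$$|d_a(y)|^2\le\int R(F_q)\,dF_a\int\psi''(F_q)|D_y|^2dF_a\le\int\psi''(F_q)|D_y|^2dF_a .$$
So (9) gives $\|Jy\|\le\|y\|$. The matrix $J$ is block triangular, and its remaining eigenvalues are the numbers $s_a(q)\in[0,1]$ for the actions with $q_a=0$.

Proof of (ii):
If $\sigma(L)=\infty$, use the environment of Remark 2. The estimates in Step 2 of Proposition 2 show that (9) is positive for all $y\ne0$, so both eigenvalues have modulus greater than one.

Now let $1<\sigma(L)<\infty$. There is a probability measure $\mu$ with finite support in $(0,1)$ such that $\int\psi\,d\mu=1$ and $\int R\,d\mu>1$. To obtain it, approximate a maximizer, and restore the constraint by adding a small atom at a point where $\psi<1$ or $\psi>1$.

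Let $\alpha>0$ be small. Around each atom $z$, choose an interval of length $\alpha\mu(\{z\})$ on which $\psi$ has average $\psi(z)$. This is possible by the intermediate value theorem. For small $\alpha$ the intervals are disjoint, and their union $W$ satisfies
$$\int_W\psi=\alpha,\qquad\int_WR>\alpha,\qquad\alpha\max\psi'<1 .$$
Take $\rho:=\chi\psi'/\psi''$, where $\chi$ is smooth, has values in $[0,1]$, is supported in the interior of $W$ away from the zeros of $\psi''$, and satisfies $\int\chi R>\alpha$. In the notation of Lemma 2, $I_2\le\alpha^{-1}\int\chi R$, and $I_1\to\alpha^{-1}\int\chi R>1$ as $\gamma\to0$. We can therefore fix a small $\gamma$ and a large $n$ such that
$$I_1^2>\big(1+\tfrac13\tan^2(\pi/n)\big)I_2 . \tag{10}$$

Let $F_1,\dots,F_n$ be given by Lemma 2, and add an action $0$ whose payoff is uniform on $[0,1]\setminus W$. At the state $q=(1-\alpha,\alpha/n,\dots,\alpha/n)$, the distribution $F_q$ is uniform and all $s_a(q)$ equal one. So $q$ is an equilibrium. It is the only one, because the $F_a$ are affinely independent and all equilibria have the same payoff distribution, by Proposition 1(i) applied to $L_\eta$ with small $\eta$.

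Let $Y$ be the space of complex vectors with $y_0=0$ and $\sum_ay_a=0$. For $y\in Y$, the function $D_y$ vanishes outside $W$. Hence $d_0(y)=0$, and $J$ maps $Y$ into itself. By Lemma 2(ii), the restriction of $k(J-I)$ to $Y$ converges to $(\alpha I_1/n)B$, whose eigenvalues on $Y$ are distinct. Consequently $J$ has eigenvectors $y^k$ that converge to $y:=(e^{2\pi ia/n})_{a=1}^n$ as $k\to\infty$. By (9) and Lemma 2,
$$k^2\big(\|Jy^k\|^2-\|y^k\|^2\big)\ \to\ \frac\alpha4\Big[I_1^2\cot^2\frac\pi n-I_2\Big(\cot^2\frac\pi n+\frac13\Big)\Big].$$
The limit is positive by (10). So for large $k$, $J$ has an eigenvalue of modulus greater than one.

For large $k$, $J$ is also invertible. Its eigenvalues on $Y$ are close to one. The remaining eigenvalue is $1+q_0d_0(\bar y)$, where $\bar y:=(1,-1/n,\dots,-1/n)$. Since $T$ preserves total mass, $\sum_aq_ad_a(\bar y)=0$, and so $|q_0d_0(\bar y)|\le\alpha\max\psi'<1$.

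We now use the center-stable manifold theorem (Shub [17], Theorem III.7). If a local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one, the points whose forward orbits stay sufficiently near it lie in a manifold of positive codimension. Call this manifold $\mathcal M$. Every convergent path converges to $q$, so it starts in $\bigcup_tT^{-t}(\mathcal M)$. The Jacobian determinant of $T$ is analytic and is not zero at $q$, so it vanishes only on a null set. Preimages of null sets under $T$ are therefore null, and so is this union. □

## 4 Examples

**One or two observations.** With at most one observation, $\psi$ is affine. Every FOM rank-based rule then violates condition (iii). In particular, Proposition 2 applies to IIB with any level of inertia.

With exactly two observations, write $w_j$ for $w_{2,j}$, so that $w_0+w_1+w_2=3$. The rule is FOM if and only if $w_0\le w_1\le w_2$ and $w_0<w_2$. Moreover, $\psi''=6(1-w_1)$. Condition (iii) thus holds if and only if $w_1<1$. In words, the middle performer in a group of three must lose followers on average.

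**Avoiding the worst.** Larger samples do not help by themselves. Suppose that an individual switches only when she ranks last among $m+1$, and then copies one of the others at random. The selection function $\psi(z)=(1+1/m)(1-(1-z)^m)$ is strictly increasing and concave. The rule is FOM, but Proposition 2 applies for every $m$ and every level of inertia.

**Imitate the Best.** For $m\ge2$, we have $R=\frac m{m-1}\psi$, so $\sigma(L)=m/(m-1)$. The function $\psi_\eta$ is log-convex exactly when $\eta\le(m-1)/(2m)$. Replacing Jensen's inequality by Hölder's gives a bound that approaches the threshold of Proposition 3 as $m$ grows.

**Proposition 4.** *Let $L$ be Imitate the Best with $m\ge2$ observations. If $\eta>1-1/m$, then $L_\eta$ is not convergent. If*
$$\log(1+m\eta)>m\eta\big[(m+1)^{1/m}-1\big], \tag{11}$$
*then all conclusions of Proposition 1 hold for $L_\eta$.*

*Proof.* The first claim follows from Proposition 3. For the second, let $\bar\tau:=(m+1)^{1/m}$ and
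$$h(\tau):=\log(1-\eta+\eta\tau^m)-m\eta(\tau-1).$$
Then $h(1)=h'(1)=0$, and (11) says that $h(\bar\tau)>0$. For $\tau>0$, $h''(\tau)$ has the sign of $(m-1)(1-\eta)-\eta\tau^m$. So $h$ is strictly convex up to some point and strictly concave beyond it. Since $h(\bar\tau)>0$, this point exceeds one. It follows that $\eta<1$ and that $h>0$ on $[0,\bar\tau]\setminus\{1\}$.

Let $q$ be an equilibrium and $p$ a state. Put $\tau_a:=[(m+1)\int F_p^m\,dF_a]^{1/m}\in[0,\bar\tau]$, so that $s_a(p)=1-\eta+\eta\tau_a^m$. If $q_a>0$, then $(m+1)\int F_q^m\,dF_a=1$, and Hölder's inequality gives $\tau_a\ge(m+1)\int F_q^{m-1}F_p\,dF_a$. Hence
$$\Lambda_q(p)\ \ge\ m\eta\sum_aq_a(\tau_a-1)\ \ge\ \int(F_p-F_q)\,\psi_\eta'(F_q)\,dF_q=1-\sum_ap_as_a(q),$$
which is (4).

If $\Lambda_q(p)=0$, then $\tau_a=1$ and Hölder's inequality is an equality whenever $q_a>0$. Thus $F_p=F_q$ almost everywhere on $\{f_q>0\}$. It follows that $f_p=f_q$ almost everywhere on this set, which gives (5). Step 3 of Proposition 1 uses only (4), (5) and the positivity of the selection function. □

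Condition (11) holds on an interval $0<\eta<\eta_m$, because $\log(1+x)/x$ is decreasing. For fixed $\eta<1$, its two sides are asymptotic to $\log m$ and $\eta\log m$, so $\eta_m\to1$. Some values follow.

| Observations $m$ | Convergent if | Not convergent if |
|---|---|---|
| 1 | never | $\eta>0$ |
| 2 | $\eta\le0.40$ | $\eta>1/2$ |
| 3 | $\eta\le0.55$ | $\eta>2/3$ |
| 10 | $\eta\le0.80$ | $\eta>9/10$ |

**Poisson samples.** Let the sample size be Poisson with mean $\beta>0$. Suppose that an individual copies the best of those she observes, disregarding her own payoff, and keeps her action if she observes nobody. Then $\psi(z)=e^{-\beta}+\beta e^{\beta(z-1)}$ is log-convex. The rule is convergent for every $\beta$, with no added inertia.

If she includes her own payoff in the comparison, then $\psi(z)=(1+\beta z)e^{\beta(z-1)}$ and
$$R(z)=\psi(z)+\frac{e^{\beta(z-1)}}{3+\beta z}.$$
Hence $\sigma(L)>1$, and without inertia this rule is not convergent for any $\beta$.

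## 5 Large finite populations

Consider now $N$ individuals. Each draws her sample uniformly from the whole population, with replacement, and repeated draws count as separate observations. With probability $\varepsilon\in(0,1)$ she experiments with a uniformly chosen action, and otherwise she follows the rule. The state is an irreducible finite Markov chain. Its stationary distribution $\mu_{N,\varepsilon}$ gives the long-run frequency of each state, whatever the initial state.

**Proposition 5.** *Suppose that the rule satisfies the hypothesis of Proposition 1, or is Imitate the Best with inertia satisfying (11). In every environment, and for every open set $U$ containing the equilibria,*
$$\lim_{\varepsilon\to0}\ \liminf_{N\to\infty}\ \mu_{N,\varepsilon}(U)=1 .$$

*Proof.* Let $T_\varepsilon(p)_a:=(1-\varepsilon)T(p)_a+\varepsilon/|A|$, and let $p'$ be the random state that follows $p$. Select two individuals independently and uniformly. Then $E(p'_a)$ is the probability that the first plays $a$ next, and $E((p'_a)^2)$ is the probability that both do.

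The two individuals and all those they observe are distinct, except on an event of probability $O(1/N)$. Outside this event, their choices can be coupled to agree with two independent choices in the continuum model. Both moments are thus within $O(1/N)$ of $T_\varepsilon(p)_a$ and $T_\varepsilon(p)_a^2$, respectively. Hence $E|p'-T_\varepsilon(p)|^2=O(1/N)$, uniformly in $p$.

It follows that every weak limit $\mu$ of $\mu_{N,\varepsilon}$ as $N\to\infty$ is invariant under $T_\varepsilon$. In particular, $\mu$ is supported on states with $p_a\ge\varepsilon/|A|$ for all $a$. For an equilibrium $q$, invariance gives
$$0=\int\sum_aq_a\log\frac{T_\varepsilon(p)_a}{p_a}\,d\mu\ \ge\ \log(1-\varepsilon)+\int\Lambda_q\,d\mu .$$
By (4) and (5), $\Lambda_q$ is non-negative and vanishes only at equilibria. It is therefore at least some $c>0$ on the compact complement $U^c$, and $\mu(U^c)\le-\log(1-\varepsilon)/c$. Since $U^c$ is closed, the same bound holds for $\limsup_N\mu_{N,\varepsilon}(U^c)$. □

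## 6 Discussion

The positive results extend to individuals who face different circumstances. Suppose, as in [18], that in each period an individual independently draws a context $\omega$ from a finite set, with probability $\pi_\omega>0$. Her payoff has distribution $F_a^\omega$, and she samples only individuals in the same context. Then (1) holds with
$$s_a(p)=\sum_\omega\pi_\omega\int\psi(F^\omega_p)\,dF^\omega_a .$$
In the proofs of Propositions 1 and 4, apply the inequalities of Jensen and Hölder jointly in $(\omega,x)$ and integrate by parts within each context. This gives (4), and it gives (5) in every context. Step 3 then shows that every path converges. For example, Imitate the Best with two observations and $\eta\le2/5$ converges however much the contexts disagree about the ranking of the actions.

The rationality obtained here holds one environment at a time. The utility function $u$ is built from the equilibrium payoff distribution, so it changes when the available actions change. It values an outcome by the position that the outcome confers in the population. Condition (iii) requires this value to be convex in position. Among FOM rank-based rules, convergence in every environment thus requires that the population favor mean-preserving gambles over rank.

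Two questions remain open. The Theorem determines which rules can be made convergent, and Proposition 3 gives the exact threshold for linear stability. We have not determined the exact threshold for global convergence. For Imitate the Best with two observations, our results leave a gap between $\eta_2$, slightly above $2/5$, and $1/2$. Also, the rules studied here ignore how often an action appears in the sample. Rules that combine ranks with popularity need not satisfy (1), and our characterization does not cover them.

## A Technical lemma

This appendix constructs the actions used in Propositions 2 and 3. Their payoff distributions are nearly equal, but their densities alternate rapidly and in cyclic order.

Let $\psi$ be the selection function of a FOM rule. Let $W\subset[0,1]$ be a finite union of intervals, of total length $\alpha>0$, such that $\int_W\psi=\alpha$. Let $F^W$ be the uniform distribution on $W$. Let $\rho\ge0$ be a nonzero smooth function with compact support in the interior of $W$, and let $\gamma>0$. Define
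$$I_1:=\frac1\alpha\int\psi'\,\frac{\rho^2}{\rho+\gamma}\,dx>0,\qquad I_2:=\frac1\alpha\int\psi''\rho^2\,dx .$$
Note that $I_1\to\alpha^{-1}\int\psi'\rho$ as $\gamma\to0$.

For $n\ge3$, let $B$ be the $n\times n$ circulant matrix that annihilates constant vectors and has eigenvalue $-\frac i2\cot(\pi j/n)$ on the vector $(e^{2\pi ija/n})_{a=1}^n$, for $j=1,\dots,n-1$. It is real and skew-symmetric. For $n=3$, we have $(By)_a=(y_{a-1}-y_{a+1})/6$, with indices modulo $3$, and $|By|^2=|y|^2/12$ whenever $\sum_ay_a=0$.

**Lemma 2.** *For every large integer $k$ there are affinely independent distributions $F_a=F^W+G_a$, $a=1,\dots,n$, with bounded densities that vanish outside $W$. Writing $D_y:=\sum_by_bG_b$ for $y\in\mathbb C^n$, they have the following properties as $k\to\infty$:*

*(i) $G_a=0$ outside $W$, $\sup|G_a|=O(1/k)$, $\sum_aG_a=0$, $\int\psi'G_a\,dx=0$ and $\int\psi\,dF_a=1$.*

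*(ii) $k\int\psi'D_y\,dF_a\to I_1(By)_a$.*

*(iii) If $\sum_ay_a=0$, then $k^2\int\psi''|D_y|^2dx\to\dfrac{\alpha I_2}n\Big(|By|^2+\dfrac{|y|^2}{12}\Big)$.*

*Proof.* Step 1: We define periodic building blocks. Let $\varphi_a$ be the function of period one that equals $n$ on the cell $[\frac{a-1}n,\frac an)$ and zero on the rest of $[0,1)$. Let $H_a$ be the periodic antiderivative of $\varphi_a-1$ with mean zero. Then $\sum_aH_a=0$. Put $H_y:=\sum_by_bH_b$.

If $\sum_by_b=0$, then $H_y$ is affine on cell $a$ and increases by $y_a$ across it. Take $y_a=\zeta^a$ with $\zeta=e^{2\pi ij/n}\neq1$. The values of $H_y$ at the ends of cell $a$ are then $\zeta^a/(\zeta-1)$ and $\zeta^{a+1}/(\zeta-1)$. Its average on the cell is
$$\frac{\zeta+1}{2(\zeta-1)}\,\zeta^a=-\frac i2\cot\Big(\frac{\pi j}n\Big)\zeta^a .$$
By linearity, the average of $H_y$ on cell $a$ is $(By)_a$ for every $y$. An affine function with increment $y_a$ on a cell has variance $|y_a|^2/12$ there. Hence
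$$\int_0^1H_y\varphi_a=(By)_a,\qquad\int_0^1|H_y|^2=\frac1n\Big(|By|^2+\frac{|y|^2}{12}\Big), \tag{12}$$
where the second identity requires $\sum_ay_a=0$.

Step 2: We define the distributions. Let $\Theta(x):=\int_0^x[\alpha(\rho+\gamma)]^{-1}$. We use the following form of the Riemann–Lebesgue lemma, obtained by the substitution $\theta=\Theta(x)$. If $g$ is integrable and $h$ is bounded, measurable and of period one, then
$$\int_0^1g(x)\,h(k\Theta(x))\,dx\ \to\ \int_0^1g\ \int_0^1h . \tag{13}$$
Set
$$G_a:=\frac\rho k\,\big[H_a(k\Theta)-c_a\big],\qquad c_a:=\frac{\int\psi'\rho\,H_a(k\Theta)\,dx}{\int\psi'\rho\,dx}.$$
By (13), $c_a\to0$. Also $\sum_ac_a=0$, and $\int\psi'G_a\,dx=0$ by the choice of $c_a$.

The derivative of $F_a=F^W+G_a$ is zero outside $W$. Almost everywhere on $W$ it equals
$$f_a=\frac1\alpha\Big[1+\frac\rho{\rho+\gamma}\big(\varphi_a(k\Theta)-1\big)\Big]+O(1/k). \tag{14}$$
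The bracket is at least $\gamma/(\max\rho+\gamma)$, so $F_a$ is a distribution function for large $k$. Integration by parts gives $\int\psi\,dF_a=\alpha^{-1}\int_W\psi-\int\psi'G_a\,dx=1$. This proves (i).

Step 3: We have $kD_y=\rho\,H_y(k\Theta)+o(1)$ uniformly in $x$. Multiply by $\psi'f_a$, substitute (14) and apply (13). Since $H_y$ has mean zero, the integral converges to $I_1\int_0^1H_y\varphi_a$. In the same way, $k^2\int\psi''|D_y|^2dx\to\alpha I_2\int_0^1|H_y|^2$. With (12), this proves (ii) and (iii).

Finally, suppose that $\sum_ay_a=0$ and $\sum_ay_aF_a=0$. Then $H_y(k\Theta)$ is constant on an interval where $\rho>0$. For large $k$, the image of this interval under $k\Theta$ covers a whole period. So $H_y$ is constant and $y=0$. The distributions are therefore affinely independent. □
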